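# A Square-Root Bound on the Duality Gap of Stochastic Unit Commitment in Terms of Units, Branching Times and Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Takriti, Birge, and Long bounded the duality gap of scenario decomposition in thermal unit commitment by a quantity of order $nK$, for $n$ units and $K$ branching times. For a horizon of $T$ periods, we prove a bound of order $\min\{nK,\sqrt{nKT}\}$. It assumes that the costs and minimum times of each unit are bounded, and that no stage of the scenario tree is shorter than the longest minimum off-time. A weaker form holds on every tree. The bound does not depend on the number of scenarios, their probabilities, or the unit capacities. Its order is attained for all $n\ge4$ and $T\ge4K\ge4$ if fuel prices may be random. If only the demand is random, we show that $T=o(nK)$ is exactly the range in which the order $nK$ can be improved. The condition on the stages cannot be dropped.

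## 1 Unit Commitment Problem

A utility must decide which thermal units to run before it knows the future load. Scenario decomposition schedules each possible future separately and uses prices to bring the schedules into agreement. Since the on/off decisions are discrete, a duality gap remains. We determine how fast this gap can grow.

There are $n$ units and $T$ periods. A *plan* for unit $i$ gives a state $u_t\in\{0,1\}$ and an output $x_t$ for each period. The output is zero when the unit is off, and lies in $[g_i,G_i]$, $g_i\ge0$, when it is on. The state $u_0$ is given, and the unit may switch in period 1. A start-up in period $r$ keeps the unit on in periods $r,\dots,r+L_i-1$. A shut-down in period $r$ keeps it off in periods $r,\dots,r+l_i-1$, which we call *blocked* by that shut-down. Both requirements end with the horizon. The cost in period $t$ is

$$u_tf_{i,t}(x_t)+S_i(u_t-u_{t-1})^+,$$

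where $S_i\ge0$, and $f_{i,t}$ is continuous and convex with values in $[0,F_i]$. A *schedule* consists of one plan per unit, with total output at least the demand in every period.

Takriti, Birge, and Long [15, Proposition 10.1] study this model with random demand and time-invariant quadratic costs. They force every unit on before each of the $K$ branching times and obtain the bound $KC$. The constant $C$ collects one forcing cost per unit, so the bound has order $nK$. It therefore does not show that the gap per unit vanishes in a large system. Takriti and Birge [14] give a bound of the same type for a wider class of programs. Dentcheva and Römisch [7] compare the gaps of several decomposition schemes.

Aubin and Ekeland [2], and Bertsekas, Lauer, Sandell, and Posbergh [3], relax the constraints that couple the units; see [11] for refinements. Their bounds grow with the number of relaxed constraints. On a scenario tree this is the number of nodes, which can be exponential in $K$.

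Bonnans, Liu, Oudjane, Pfeiffer, and Wan [4] avoid that dependence by sampling the subsystems independently, but they require a smooth coupling cost. Brown and Zhang [5, 6] treat dynamic programs with shared resources and obtain gaps of order $\sqrt n$ for a given horizon. An error of that order in every period would give $T\sqrt n$ here, whatever the value of $K$.

In this paper, we show that the sampling error can be corrected once per stage. A stage of $T_k$ periods requires changes to about $\sqrt{nT_k}$ units. For bounded unit data, and stages no shorter than the minimum off-times, the gap then has order at most $\min\{nK,\sqrt{nKT}\}$. The second term improves on $nK$ by the factor $\sqrt{nK/T}$ and on $T\sqrt n$ by the factor $\sqrt{T/K}$. We know of no earlier bound of this order. Sections 3 and 4 develop the tools, Section 5 proves the bound, and Section 6 gives the lower bounds.

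## 2 Stochastic Formulation and Lagrangian Relaxation

There are finitely many scenarios $s$, with probabilities $P_s>0$. In each period they are partitioned into *bundles*. There is one bundle in period 1, and each partition refines the previous one. The demand $d_t^s$ is constant on the bundles of period $t$. The functions $f_{i,t}$ may depend on the bundle as well, which allows random fuel prices. As in [15], each scenario is assumed to have a schedule.

The problem is to choose a schedule for each scenario, at least expected cost, subject to

$$u_t^{i,s}=u_t^{i,s'}\quad\text{whenever $s$ and $s'$ share a bundle in period $t$.}\tag{1}$$

Let $Z$ be its optimal value, let $Z_L$ be the value of the Lagrangian dual obtained by relaxing (1), and put $\Delta=Z-Z_L$.

The minimax theorem gives the usual primal description of $Z_L$. It is the least expected cost of a family $(\nu_s)$ of finitely supported distributions on the schedules of the scenarios, subject to (1) holding for the *means* of the states. We call such a family a *mixed solution*. In Sections 2 to 5 we fix an optimal one.

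A *branching time* is a period whose partition is strictly finer than the previous one. The $K$ branching times divide the horizon into *stages* $0,\dots,K$, of lengths $T_0,\dots,T_K$. For a bundle $B$ of stage $k$, draw $s\in B$ with probability $P_s/P(B)$, and then draw a schedule from $\nu_s$. Let $V_{k,B}$ be its expected cost in stage $k$. Then

$$Z_L=\sum_k\sum_BP(B)V_{k,B}.\tag{2}$$

Put $l=\max_il_i$. A period $p$ is *blind* if one of $p+1,\dots,p+l-1$ is a branching time. Let $w$ be the largest number of consecutive blind periods. We always have $w\le K(l-1)$. If every $T_k\ge l$, then $w\le l-1$. Define

$$c_i=S_i+(L_i+4l+w)F_i,\qquad c_{\max}=\max_ic_i,\qquad D_k=T_k+l.\tag{3}$$

## 3 Single-Generator Plans

### 3.1 Shadow Plans

We first replace the mixed solution by independent random plans that use no future information. The inequalities in the proof are those of Rajan and Takriti [13], which Jiang, Guan, and Watson [10] study on trees. Rounding with a common random offset is a standard device.

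**Lemma 3.1** *Let $\theta_1,\dots,\theta_n$ be independent and uniform on $[0,1)$. For each unit $i$ and each scenario there is a plan, called the shadow of $i$, which is a function of $\theta_i$ with finitely many values. Its decisions in period $t$ depend on the scenario only through its bundle in that period. The expected total output of the shadows meets every demand. Their expected total cost in stage $k$ on bundle $B$ is at most $V_{k,B}$.*

**Proof** Fix a unit and a scenario. Let $\bar u_t$ be the mean state in the mixed solution, and define

$$a_t=u_0+\sum_{r\le t}(\bar u_r-\bar u_{r-1})^+,\qquad b_t=\sum_{r\le t}(\bar u_{r-1}-\bar u_r)^+,$$

$$U_t=\lfloor a_t+\theta_i\rfloor-\lfloor b_t+\theta_i\rfloor .$$

Since $a_t-b_t=\bar u_t$, we have $U_t\in\{0,1\}$ and $\mathbb EU_t=\bar u_t$.

Let $t\le r<t+L_i$. In the mixed solution, start-ups in periods $t,\dots,r$ are disjoint events, and each implies $u_r=1$. Hence $a_r-a_{t-1}\le\bar u_r$, that is, $b_r\le a_{t-1}$. If $U$ starts up at $t$, then

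$$\lfloor a_r+\theta_i\rfloor>\lfloor a_{t-1}+\theta_i\rfloor\ge\lfloor b_r+\theta_i\rfloor,$$

so $U_r=1$. Similarly, for $t\le r<t+l_i$ we have $b_r-b_{t-1}\le1-\bar u_r$, that is, $a_r\le b_{t-1}+1$. If $U$ shuts down at $t$, then

$$\lfloor b_r+\theta_i\rfloor\ge\lfloor b_{t-1}+\theta_i\rfloor+1\ge\lfloor a_r+\theta_i\rfloor,$$

so $U_r=0$. Thus $U$ respects both minimum times.

Let $\bar x_t$ be the mean output in the mixed solution, averaged over the current bundle. When the shadow is on, it produces $\bar x_t/\bar u_t\in[g_i,G_i]$. This preserves the mean output. By Jensen's inequality, it does not increase the mean running cost. Finally, the shadow starts up at $t$ with probability at most $(\bar u_t-\bar u_{t-1})^+$, and the mixed solution does so with at least that probability. ∎

### 3.2 Splicing Two Plans

The *excess* of one plan over another, on a set of periods, is the sum over these periods of the positive part of their cost difference. The next lemma adapts the forcing argument of [15]. It holds for a horizon of any length, and remains true if some periods are free of cost.

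**Lemma 3.2** *Let $A$ and $A'$ be plans of unit $i$ that coincide before period $\tau$, and let $t\ge\tau$. There is a plan that coincides with them before $\tau$, produces at least as much as $A$ in periods up to $t$, and produces at least as much as $A'$ from $t$ on. Its excess over $A$ up to $t$, plus its excess over $A'$ after $t$, is at most $c_i$.*

**Proof** If $t$ is blocked by a shut-down before $\tau$, take $A'$. Otherwise follow $A$ before $t$, run at $G_i$ in periods $t,\dots,t+L_i-1$, and then follow $A'$. Only the two off-intervals adjacent to this run can be too short, and one that is too short begins at $\tau$ or later. Fill any such interval by running at $G_i$. At most $L_i+2l_i$ periods are altered, and the only possible new start-up is at $t$. ∎

### 3.3 Tracking a Plan

Splicing can alter earlier periods, so it cannot be used across a branching time. Moreover, a shut-down late in one stage removes capacity from the next. We therefore record which stage is responsible for unused capacity.

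Consider the idle capacity $G_i-x_t$ of a plan. If $t$ is blocked, charge it to the stage of the unique shut-down that blocks $t$. Otherwise charge it to the stage containing $t$. Let $z_t^k$ be the amount charged to stage $k$, so that

$$G_i-x_t=\sum_kz_t^k.\tag{4}$$

The vector $z^k$ is determined by the plan up to the end of stage $k$. It vanishes outside that stage and the next $l-1$ periods, so it has at most $D_k-1$ relevant coordinates.

**Lemma 3.3** *Let $\tau$ be the first period of a stage. Take any feasible history of unit $i$ before $\tau$, and any plan $A$, possibly with another history. The given history has a continuation, said to track $A$ from $\tau$, with these properties.*

1. *Up to the end of any stage, it depends on $A$ only up to the end of that stage.*
2. *Its charges satisfy $z^k\le z^k(A)$ for every stage $k$ from $\tau$ on.*
3. *Nothing is charged to these stages before period $\tau+l-1$. From that period on, its output is at least that of $A$.*
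4. *Its excess over $A$ in periods $\tau,\dots,T$ is at most $c_i-lF_i$.*

**Proof** Let $U$ be the state sequence of $A$, and put $p_0=\tau+L_i+l-1$. Let $p$ be the first period in $[p_0,T]$ for which one of the following holds, with $p=T+1$ if there is none:

- (a) $U_{p-1}=1$;
- (b) $p$ is not blind, and $U_t=0$ for $p-l\le t\le\min\{p+l-1,T\}$.

In periods $\tau,\dots,p-1$, run at $G_i$ unless blocked by a shut-down before $\tau$. From $p$ on, copy $A$.

Blocking inherited from the history ends before $\tau+l-1$. Hence, if $p\le T$, the unit has been on for at least $L_i$ periods when it reaches $p$. From then on, every switch is a switch of $A$, except for the shut-down at $p$ in case (b). That shut-down is followed by the required off-time. The continuation is therefore feasible. If $p$ is not blind, the window in (b) ends in the stage of $p$, which gives property 1. Property 3 is immediate.

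Before $p$, nothing is charged to the stages from $\tau$ on. From $p$ on, the two plans have equal idle capacity, and we check that they charge it to the same stage. In case (a), both are on at $p-1$ and have the same later shut-downs. In case (b), $A$ is not blocked in $p,\dots,p+l-1$, so both plans charge these periods to the stage of $p$. Later periods can only be blocked by shut-downs after $p$, which the plans share. This proves property 2.

Among $p_0+l-1,\dots,p_0+l-1+w$, some $p'$ exceeds $T$ or is not blind. If $p'>T$, or if (b) holds at $p'$, then $p\le p'$. Otherwise $U_t=1$ for some $t\in[p_0-1,p'+l-1]$, and so $p\le p'+l$. In all cases $p-\tau\le L_i+3l+w$. There is at most one start-up in $\tau,\dots,p-1$, and no excess afterwards. This proves property 4. ∎

## 4 Rounding Within a Stage

### 4.1 Correcting a Random Sample

The Shapley–Folkman lemma represents a sum of means in $\mathbb R^D$ with at most $D$ mixed terms. We need a representation that is also close to a given independent sample. We use the following case of an inequality of Dyer, Frieze, and McDiarmid [8].

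> Suppose that the program $\min\{\sum_j\eta_jq_j: Mq=b,\ q\ge0\}$ has $m$ fixed equations and independent exponential costs $\eta_j$. For any fixed feasible $\hat q$, its expected optimal value is at most $\max_{|J|\le m}\sum_{j\in J}\hat q_j\,\mathbb E\eta_j$.

Udell and Boyd [16] also select a Shapley–Folkman representation by a random objective. Here the random costs generate the sample as well, through the familiar race of exponential clocks.

**Lemma 4.1** *Let $\xi_1,\dots,\xi_n$ be independent, where $\xi_i$ has distribution $\pi_i$ with finite support $Y_i$. Let $v_i:Y_i\to\mathbb R^D$. There are distributions $q_i$ on $Y_i$, depending on $\xi$, such that at most $D$ of them are not point masses,*

$$\sum_{i,y}q_i(y)v_i(y)=\sum_{i,y}\pi_i(y)v_i(y),\tag{5}$$

*and*

$$\mathbb E\sum_ic_i\bigl(1-q_i(\xi_i)\bigr)\le\sqrt{2D}\,\|c\|_2.\tag{6}$$

**Proof** Indices with $|Y_i|=1$ can be discarded. Let $Q$ be the polytope of families of distributions satisfying (5). It is defined by $n+D$ equations and nonnegativity. A vertex has at most $n+D$ positive entries, so at most $D$ of its distributions are not point masses. Given $\xi$, choose a vertex that minimizes the sum in (6). It remains to bound the expected minimum.

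Take independent exponential variables $\eta_{i,y}$ with rates $\pi_i(y)$, and realize $\xi_i$ as the index $y$ minimizing $\eta_{i,y}$. Let $\mu_i$ be this minimum, and let $\Gamma_i$ be its distance to the second smallest value. Then $\mathbb E\mu_i=1$. Given $\xi_i$, the variable $\Gamma_i$ is exponential with rate $1-\pi_i(\xi_i)$. Hence $\Pr(\Gamma_i\le h)\le h$ for all $h\ge0$.

Let $q^*$ minimize $\sum\eta_{i,y}q_i(y)$ over $Q$, and put $\delta_i=1-q_i^*(\xi_i)$. The optimal value is at least $\sum_i(\mu_i+\delta_i\Gamma_i)$. Since $\pi\in Q$ and $\pi_i(y)\mathbb E\eta_{i,y}=1$, the quoted inequality bounds its expectation by $n+D$. Therefore

$$\mathbb E\sum_i\delta_i\Gamma_i\le D.$$

For any $\gamma>0$,

$$c_i\delta_i\le\frac{\delta_i\Gamma_i}{\gamma}+\Bigl(c_i-\frac{\Gamma_i}{\gamma}\Bigr)^+,\qquad \mathbb E\Bigl(c_i-\frac{\Gamma_i}{\gamma}\Bigr)^+\le\int_0^{c_i}\gamma h\,dh=\frac{\gamma c_i^2}{2}.$$

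Thus $\mathbb E\sum_ic_i\delta_i\le D/\gamma+\gamma\|c\|_2^2/2$. The chosen vertex does at least as well as $q^*$, and optimizing over $\gamma$ gives (6). ∎

### 4.2 Removing the Remaining Mixtures

Running the remaining mixed units at full capacity could cost order $T_k^2$. We reduce this to order $T_k$ using the theorem of Hobby and Rice [9].

> For $H$ integrable real functions $\varphi_1,\dots,\varphi_H$ on an interval, there is a step function $\varepsilon$ with values $\pm1$ and at most $H$ jumps such that $\int\varepsilon\varphi_t=0$ for every $t$.

The repeated halving below is borrowed from necklace splitting [1] and discrepancy theory [12].

**Lemma 4.2** *Fix a stage $k$, one of its bundles, and a set of units. Give each unit a fixed history before the stage, and a finitely supported distribution on continuations through the stage. There is one continuation per unit, possibly outside the support, such that $\sum_iz^k$ is at most its mean in every coordinate, and the total stage cost is at most its mean plus $2D_kc_{\max}$.*

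**Proof** Append $l-1$ periods, free of all costs, to the stage. Extend each given continuation by running at $G_i$ whenever it is not blocked. Number the resulting periods $1,\dots,H$, where $H=D_k-1$.

Let $\beta_{i,t}=0$ if $t$ is blocked by the history of unit $i$, and $\beta_{i,t}=G_i$ otherwise. Every continuation through these $H$ periods has $z_t^k\le\beta_{i,t}-x_t$, and the extended ones have equality. It therefore suffices to obtain at least the mean total output in each period, at the stated cost.

Suppose first that all probabilities are multiples of $2^{-J}$. Represent each distribution by a list of $2^J$ plans. We show how to halve all the lists at once.

Pair the plans within each list. Give each pair $(A,A')$ an interval of length $H$, divided into unit cells, and place all the intervals end to end. On cell $t$ of each pair, let $\varphi_t=x_t(A)-x_t(A')$. Let $\varphi_t=0$ elsewhere. Take $\varepsilon$ from the Hobby–Rice theorem.

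For each pair, form a plan that follows $A$ where $\varepsilon=1$ and $A'$ where $\varepsilon=-1$. To do so, process the jumps inside its interval from left to right, and apply Lemma 3.2 in period $\lceil y\rceil$ for a jump at relative position $y$. The output in period $t$ is then at least that of every plan selected on a part of cell $t$ of positive length. Since $\int\varepsilon\varphi_t=0$, the new lists supply at least half of the old total output in every period.

The same is true for $-\varepsilon$. The two constructions follow complementary parts of the old plans, and each uses at most $H$ splices. Their combined cost is thus at most the old total plus $2Hc_{\max}$. Keep the cheaper one.

If $C_j$ is the total cost when the lists have length $2^j$, then $C_{j-1}\le C_j/2+Hc_{\max}$. Hence $C_0\le2^{-J}C_J+2Hc_{\max}$, and the final output is at least the mean output.

General probabilities follow by approximation, since the set of plans is compact and costs and outputs are continuous on it. ∎

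## 5 Duality Gap Estimation

**Proposition 5.1** *If each scenario has a schedule, then on every scenario tree, with the constants in (3),*

$$\Delta\le\sum_{k=0}^K\min\Bigl\{2\|c\|_1,\ \sqrt{8D_k}\,\|c\|_2+3D_kc_{\max}\Bigr\}.\tag{7}$$

*In particular, if $K\ge1$ and every stage has at least $l$ periods, then*

$$\Delta\le c_{\max}\min\bigl\{4nK,\ 9\sqrt{nKT}\bigr\},\qquad c_{\max}\le\max_i\bigl(S_i+(L_i+5l)F_i\bigr).\tag{8}$$

**Proof** Call stage $k$ *direct* if the first term attains its minimum in (7), and *sampled* otherwise. Draw the shadows of Lemma 3.1. We construct the actual plans stage by stage, separately on each bundle.

Each unit carries a *default*, which is a continuation of its actual history. At first the default is its shadow. In each stage, some units are declared *disturbed*, and all others follow their defaults. The new default of a disturbed unit tracks its shadow from the first period of the next stage. By Lemma 3.3, defaults use no future information, and their charges are at most those of the shadows.

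Let $e_{i,k}$ be the excess, in stage $k$, of the default over the shadow. It is zero until the unit has been disturbed. Each disturbance creates one new default, whose excess over all later stages is at most $c_i$. Thus, along every scenario,

$$\sum_k\sum_ie_{i,k}\le\sum_k\ \sum_{i\text{ disturbed in }k}c_i.\tag{9}$$

Now fix a stage $k$, with first period $\tau$, and a bundle $B$. Let $\bar z_t^k$ be the expected total charge of the shadows. We will use the condition

$$\sum_iz_t^k(\text{actual plan of }i)\le\bar z_t^k.\tag{10}$$

There are two cases.

1. *The stage is sampled.*

   Let $\xi_i$ be the shadow of unit $i$ up to the end of the stage. For each possible value $y$ of $\xi_i$, let $v_i(y)\in\mathbb R^{D_k}$ consist of its stage cost and its vector $z^k$. The $\xi_i$ are independent, so Lemma 4.1 supplies distributions $q_i$. Put $R_{k,B}=\sum_ic_i(1-q_i(\xi_i))$.

   Associate with each $y$ a continuation of the actual history of unit $i$. For $y=\xi_i$, use the default. For $y\ne\xi_i$, track $y$ from $\tau$. In both cases the charges are at most $z^k(y)$. The stage cost exceeds that of $y$ by at most $e_{i,k}$ in the first case, and by at most $c_i$ in the second.

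   If $q_i$ is a point mass, use the corresponding continuation. Apply Lemma 4.2 to the other units. By (5), condition (10) holds for all $t$, and the stage cost is at most

   $$V_{k,B}+\sum_ie_{i,k}+R_{k,B}+2D_kc_{\max}.$$

   Declare $i$ disturbed if $q_i(\xi_i)<1$. All but at most $D_k$ of these units have $q_i(\xi_i)=0$. Hence their constants $c_i$ sum to at most $R_{k,B}+D_kc_{\max}$.

2. *The stage is direct.*

   Some schedule in the support of some $\nu_s$, $s\in B$, has stage cost at most $V_{k,B}$. Let every unit track its plan in this schedule from $\tau$. If a unit then shuts down in one of the last $l-1$ periods of the stage, run it at $G_i$ from the first such shut-down to the end of the stage.

   This change is feasible and costs at most $lF_i$. The stage cost is therefore at most $V_{k,B}+\|c\|_1$. Nothing is charged to this stage before $\tau+l-1$ or after the stage ends, so (10) holds in those periods. In the remaining periods of the stage, the output is at least that of the chosen schedule, and the demand is met. Declare every unit disturbed.

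For fixed $\theta$, all decisions in a stage depend only on the current bundle, so (1) holds.

Consider a period $t$ whose demand was not already checked in case 2. Condition (10) holds at $t$ for its own stage and for all earlier stages, and later stages receive no charge at $t$. By (4) and Lemma 3.1,

$$\sum_i(G_i-x_t^i)\le\sum_k\bar z_t^k\le\sum_iG_i-d_t .$$

The policy is therefore feasible for every $\theta$.

Add the stage costs along a scenario and use (9). Beyond $V_{k,B}$, a direct stage contributes at most $2\|c\|_1$, and a sampled stage at most $2R_{k,B}+3D_kc_{\max}$. Average over the scenarios and over $\theta$. Equations (2) and (6) then give (7).

For (8), note that

$$\min\{2n,\sqrt{8nD}+3D\}\le3\sqrt{2nD};$$

use the second term if $D\le2n/9$ and the first otherwise. If every $T_k\ge l$, then $\sum_kD_k\le2T$. Since $K+1\le2K$, the Cauchy–Schwarz inequality gives $\sum_k\sqrt{D_k}\le2\sqrt{KT}$. Thus $\Delta\le6\sqrt2\,c_{\max}\sqrt{nKT}$. The first terms in (7) give $\Delta\le4nKc_{\max}$. ∎

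Note that the condition on the stages is automatic when all minimum off-times equal one. It also holds when the stages are whole days and no minimum off-time exceeds a day. On an arbitrary tree, (7) still gives $\Delta=O(\sqrt n)$ for a fixed horizon and bounded unit data, uniformly in the scenarios.

Our constants use the largest running cost $F_i$, whereas those of [15] use the cost at minimum output. The earlier bound can therefore be numerically smaller for a small system.

## 6 Worst-Case Examples

Each example exhibits a mixed solution, which bounds $Z_L$ from above, and then bounds the cost of every policy from below.

### 6.1 Random Fuel Price Example

**Proposition 6.1** *Let $n\ge4$, $K\ge1$, and $T\ge4K$. There is an instance with at most $n$ units, at most $T$ periods, $K$ branching times, bundle-dependent affine costs, and $L_i=l_i=S_i=F_i=1$, for which*

$$\Delta\ge\tfrac1{31}\min\{nK,\sqrt{nKT}\}.$$

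**Proof** Put $m=\min\{\lfloor T/K\rfloor-2,\lfloor n/2\rfloor\}\ge2$ and $h=\lfloor n/(2m)\rfloor$. Take $2mh$ units, initially off, with operating range $[0,1]$. The horizon consists of $K$ independent cycles, each with three parts:

- A reset period has demand 0 and $f=1$.
- A commitment period has demand $mh$ and $f=0$.
- Each of $m$ test periods has demand $h$. At the first of them, a uniformly random partition of the units into groups $I_1,\dots,I_m$ of size $2h$ is revealed. In test $j$, we have $f=0$ on $I_j$ and $f(x)=x$ for all other units.

For a mixed solution, choose $h$ units uniformly from each group, and keep them on from the commitment period to the end of the cycle. Every mean state is 0 in the reset period and $1/2$ otherwise. The cost per cycle is $mh$.

A policy must choose its committed set $W$, with $|W|\ge mh$, before it sees the partition. Each unit of $W$ pays 1, either in the reset period or at start-up. In test $j$, output not supplied by $W\cap I_j$ costs at least 1 per unit of power, through fuel or through start-ups in $I_j\setminus W$. The cycle therefore costs at least

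$$|W|+\sum_j(h-|W\cap I_j|)^+.$$

Deleting a unit from $W$ does not increase this expression, so we may assume $|W|=mh$. It then equals $mh+\frac12\sum_j\bigl||W\cap I_j|-h\bigr|$. By symmetry and the triangle inequality, its expectation is at least

$$mh+\frac m4\,\mathbb E\bigl||W\cap I_1|-|W\cap I_2|\bigr|.$$

Generate $I_1$ and $I_2$ by drawing $2h$ disjoint random pairs and splitting each with a fair coin. Let $N$ count the pairs with exactly one member in $W$. Then $N\le2h$ and $\mathbb EN\ge h$. Given the pairs, the difference above is a sum of $N$ independent signs. Its second moment is $N$ and its fourth is at most $3N^2$. By Hölder's inequality, its mean absolute value is at least $\sqrt{N/3}\ge N/\sqrt{6h}$.

Hence $\Delta\ge Km\sqrt{h/96}$. The claim follows from $h\ge n/(4m)$ and $m\ge\frac25\min\{T/K,n\}$. ∎

### 6.2 Random Demand Example

The next example lies within the model of [15]: the units do not change over time, and only the demand is random.

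**Proposition 6.2** *Let $n\ge5$, $K\ge1$, and $T\ge4K$. There is such an instance with at most $n$ units, at most $T$ periods, $K$ branching times, $L_i=l_i=1$, and $S_i,F_i\le3/2$, for which*

$$\Delta\ge\min\{nK/8,\ T/4\}-2K.$$

**Proof** Let $m$ be the largest even integer not exceeding $\min\{(n-1)/2,\ T/K-2\}$. Take $m+1$ small units with $g_i=G_i=1$, and $m$ large units with $g_i=G_i=1+1/m$. All are initially off, with $f(x)=x$ and $S_i=G_i$.

Each of $K$ independent cycles has a reset period of demand 0, a commitment period of demand $m+\frac12$, and $m$ test periods. With equal probabilities, the tests all have demand $m+1$ (outcome 1) or all have demand $m+\frac12$ (outcome 2). We subtract the total test demand from the cost of each cycle.

Under outcome 1, the mixed solution runs either all small units or all large units, according to a fair coin. Under outcome 2, it runs $m/2$ random units of each kind. With probability $1/2$, it adds another random small unit for the commitment period only. All units are off in the reset period. Under both outcomes, each unit is committed with probability $1/2$, and the expected cost is $2m+2$.

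Now let a policy commit a set $W$, and write $G(W)$ for its capacity. Under outcome $j$, let $\sigma_j$ be the least surplus over the tests. Let $W_j$ be the set running in a test that attains it, and let $b_j$ be the number of large units in $W_j$. The cycle costs at least

$$G(W)+G(W\cup W_j)+m\sigma_j,$$

where the middle term accounts for the reset period and the start-ups. Furthermore,

$$G(W\cup W_1)+G(W\cup W_2)\ge G(W)+G(W_1\cup W_2)\ge2m+1+|b_1-b_2|.$$

Modulo 1, we have $\sigma_1\equiv b_1/m$ and $\sigma_2\equiv b_2/m-\frac12$. Hence $\sigma_1+\sigma_2+|b_1-b_2|/m\ge\frac12$, and the expected cost of the cycle is at least $2m+1+m/4$.

Thus $\Delta\ge K(m/4-1)$. The claim follows from $m\ge\min\{n/2,T/K\}-4$. ∎

Consider the model of [15] with bounded unit data, stages of at least $l$ periods, and $n\to\infty$. By (8) and Proposition 6.2, the worst-case gap is $o(nK)$ if and only if $T=o(nK)$.

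### 6.3 Frequent Branching Example

Finally, we show that (8) can fail when the stages are shorter than the minimum off-times.

**Proposition 6.3** *For every $n=3M$, there is an instance with time-invariant units, $L_i=F_i=1$, $S_i=0$, $l=3$, $K=n$, and $T=n+1$, for which $\Delta\ge nK/12$.*

**Proof** Take $M$ triples of units, all initially on, with $f=1$. Each triple has two small units, with $g_i=G_i=1$ and $l_i=3$, and one large unit, with $g_i=G_i=2$ and $l_i=2$.

The main scenario has zero demand. For $t=2,\dots,T$, scenario $t$ has zero demand except in period $t$. There its demand is $4M-2$, $4M-1$, or $4M$, according as $t\equiv2$, $0$, or $1\pmod 3$. These scenarios have total probability $\epsilon$.

A shut-down in period $r\le3M$ of the main scenario is shared by all scenarios $t>r$. Scenarios $r+1$ and $r+2$ rule it out unless $r\equiv1$. If $r\equiv1$, they allow a total capacity of at most 2 to shut down, including at most one small unit. Hence at most one unit shuts down. So at most $j$ units are off in periods $3j-2,3j-1,3j$, and the main scenario costs at least $3\sum_{j=1}^M(n-j)$.

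In the mixed solution, each unit of triple $j$ shuts down with probability $1/2$ in period $3j-2$ and then stays off. The main scenario turns everything off in period $T$. Scenario $t$ uses the same probabilities before $t$, and runs every unblocked unit from $t$ on. In scenario $3j-1$, the units of triple $j$ that shut down are either its two small units or its large unit. In scenario $3j$, they include exactly one of its small units. All demands are then met, and the means satisfy (1).

The main scenario now costs $3\sum_j(n-3j/2)$, and no scenario costs more than $nT$. Therefore

$$\Delta\ge\tfrac34(1-\epsilon)M(M+1)-\epsilon nT,$$

which is at least $n^2/12$ for small $\epsilon$. ∎

## 7 Conclusions

For bounded unit data, and stages no shorter than the minimum off-times, the duality gap of scenario decomposition is $O(\min\{nK,\sqrt{nKT}\})$. If fuel prices may be random, this order is exact for all $n\ge4$ and $T\ge4K\ge4$. With short stages, the gap can be of order $nK$ even when $T=K+1$.

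Two questions remain open. For time-invariant quadratic costs, we located the range in which the order $nK$ can be improved, but we did not determine the exact order inside that range. Also, the Hobby–Rice theorem is an existence result, so our proof does not give a polynomial-time method for finding the policy.

## References

[1] N. Alon and D. B. West. The Borsuk–Ulam theorem and bisection of necklaces. *Proc. Amer. Math. Soc.* 98, 1986.

[2] J.-P. Aubin and I. Ekeland. Estimates of the duality gap in nonconvex optimization. *Math. Oper. Res.* 1, 1976.

[3] D. P. Bertsekas, G. S. Lauer, N. R. Sandell, and T. A. Posbergh. Optimal short-term scheduling of large-scale power systems. *IEEE Trans. Automat. Control* 28, 1983.

[4] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer, and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366.

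[5] D. B. Brown and J. Zhang. Dynamic programs with shared resources and signals: dynamic fluid policies and asymptotic optimality. *Oper. Res.* 70, 2022.

[6] D. B. Brown and J. Zhang. Fluid policies, reoptimization, and performance guarantees in dynamic resource allocation. *Oper. Res.* 73, 2025.

[7] D. Dentcheva and W. Römisch. Duality gaps in nonconvex stochastic optimization. *Math. Program.* 101, 2004.

[8] M. E. Dyer, A. M. Frieze, and C. J. H. McDiarmid. On linear programs with random costs. *Math. Program.* 35, 1986.

[9] C. R. Hobby and J. R. Rice. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16, 1965.

[10] R. Jiang, Y. Guan, and J.-P. Watson. Cutting planes for the multistage stochastic unit commitment problem. *Math. Program.* 157, 2016.

[11] T. Kerdreux, I. Colin, and A. d'Aspremont. An approximate Shapley–Folkman theorem. arXiv:1712.08559.

[12] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.* 7, 1986.

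[13] D. Rajan and S. Takriti. Minimum up/down polytopes of the unit commitment problem with start-up costs. IBM Research Report RC23628, 2005.

[14] S. Takriti and J. R. Birge. Lagrangian solution techniques and bounds for loosely coupled mixed-integer stochastic programs. *Oper. Res.* 48, 2000.

[15] S. Takriti, J. R. Birge, and E. Long. A stochastic model for the unit commitment problem. *IEEE Trans. Power Systems* 11, 1996. The proposition number refers to the longer report version.

[16] M. Udell and S. Boyd. Bounding duality gap for separable problems with linear constraints. *Comput. Optim. Appl.* 64, 2016.
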